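# The optimal deterministic residual rate for $k$-strict pseudo-contractive mappings with bounded range in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0\le k<1$ and let $T$ be a $k$-strict pseudo-contractive self-mapping of a closed convex set of finite diameter $D$ in a Hilbert space. For a given $N\ge2$, we construct an inertial algorithm which evaluates $T$ at $N-1$ points and returns $x_N$ with $\|x_N-Tx_N\|\le 5D\,r_N(k)$, where
$$r_N(k)=\min\Big\{1,\ \frac1{\sqrt N}\operatorname{arsinh}\frac{1}{(1-k)\sqrt N}\Big\}.$$
We then prove that, on a ball of dimension at least $2N$, no deterministic method improves this rate by more than an absolute constant. In infinite dimensions, a fixed small residual therefore costs a number of evaluations of exact order $\log^2\frac1{1-k}$ as $k\to1$. When only the distance to a fixed point is bounded, the optimal order is known to be $\frac1{1-k}$.

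*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J26, 68Q17.

*Key words and phrases.* $k$-strict pseudo-contractive mapping, bounded range, inertial algorithm, residual, lower bound.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $B$ is its closed unit ball, and $C\subset H$ is nonempty, closed and convex. Following Browder and Petryshyn [4], we call $T:C\to C$ *$k$-strict pseudo-contractive*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).\tag{1.1}$$
The value $k=0$ gives the nonexpansive mappings. The limiting value $k=1$ defines the *pseudo-contractive* mappings. The *residual* of a point $x$ is $\|x-Tx\|$.

The classical scheme for finding a fixed point is Mann's algorithm [13],
$$x_{n+1}=(1-\tau_n)x_n+\tau_nTx_n.\tag{1.2}$$
In 2007, Marino and Xu [14] proved its weak convergence for suitable steps $\tau_n<1-k$. Rates for its residual were given by Ivan and Leuştean [10]. Some deterioration as $k\to1$ is unavoidable, since Chidume and Mutangadura [6] found a Lipschitz pseudo-contraction of the disc for which (1.2) fails.

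Baiya and Ungchittrakool [2] studied two inertial algorithms for the class (1.1). The first is that of Dong et al. [8], analyzed under a boundedness assumption on the orbit. The second consists of the steps
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\alpha_nx_n+\beta_nw_n+\gamma_nTw_n,\end{cases}\tag{1.3}$$
followed by a hybrid projection. Both test mappings in [2] have bounded range. In that work, however, boundedness serves only as a hypothesis for convergence. We ask what it does to the cost of the problem.

> **Question.** If a $k$-strict pseudo-contractive mapping has bounded range, how many evaluations are needed to make the residual small, and how does this number depend on $k$?

Without boundedness the answer is known. The formula $S=kI+(1-k)T$ gives a bijection between the $k$-strict pseudo-contractions of $H$ and the nonexpansive mappings of $H$. In 2021, Lieder [12] proved an estimate for Halpern's iteration which, applied to $S$, gives after $N-1$ evaluations the residual bound
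$$\frac{2\|x_0-q\|}{(1-k)N},\qquad q\in\operatorname{Fix}(T).\tag{1.4}$$
Park and Ryu [17] showed that no deterministic method improves it in high dimension. Later, Yoon et al. [18] found a "dual" Halpern method with the same guarantee. The bijection does not preserve boundedness of the range, so these results leave the Question open.

Related logarithmic factors occur in stochastic problems. The recursive regularization of Allen-Zhu [1] was developed by Foster et al. [9] and by Chen and Luo [5]. It gives a statistical term containing the cube of a logarithm, and a lower bound with one logarithm is proved in [9]. The evaluation counts in these papers also contain a term polynomial in the Lipschitz constant. Yoon and Loizou [19] and Lee [11] have recently adapted the dual Halpern method to stochastic problems. In our problem all evaluations are exact.

We answer the Question for deterministic methods, up to absolute constants and uniformly in $k$ and $N$. Put
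$$s=1-k,\qquad \ell=\operatorname{arsinh}\frac1{s\sqrt N},\qquad r_N(k)=\min\Big\{1,\frac{\ell}{\sqrt N}\Big\}.\tag{1.5}$$
In Section 3 we follow (1.3) by an averaging step in place of the projection, and obtain the residual bound $5D\,r_N(k)$ on sets of diameter $D$. The algorithm is a variable-step version of the method in [18], and its analysis adapts the Lyapunov function used there. The gain comes from steps much larger than $1-k$.

Section 4 contains our main result. If $\dim H\ge 2N$, every deterministic method using $N-1$ evaluations leaves a residual of at least $r_N(k)/160$ for some $k$-strict pseudo-contraction with range in $B$. The proof combines the resisting oracle of Nemirovsky and Yudin [16] with one-point extensions in the manner of Debrunner and Flor [7] and Minty [15]. The new ingredient is a moment inequality (Lemma 4.1), which lets each extension acquire a large component in a new direction. Section 5 gives examples.

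## 2. PRELIMINARIES

We write $U=I-T$, and $P_C$ denotes the metric projection onto $C$. A mapping $A$ is *$\eta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on its domain. The mapping $I-P_C$ has this property with $\eta=1$.

An *$N$-point method* is a deterministic rule which chooses $z_1\in H$ and, for $2\le n\le N$, chooses $z_n$ as an arbitrary function of $Tz_1,\dots,Tz_{n-1}$. Its output is $z_N$. The rule may depend on $k$ and $N$. This covers the deterministic algorithms mentioned above, with any deterministic adaptive choice of their parameters.

The first lemma follows by expanding the squares.

**Lemma 2.1.**

1. $\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2$ *for all $x,y\in H$ and $\alpha\in[0,1]$.*
2. *For $0\le k\le1$, inequality (1.1) is equivalent to*
$$2\langle Ux-Uy,x-y\rangle\ge s\|Ux-Uy\|^2.\tag{2.1}$$

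**Lemma 2.2** ([4, 14]). *A $k$-strict pseudo-contractive mapping $T:C\to C$ is $\frac{1+k}{1-k}$-Lipschitz. If $C$ is bounded, then $T$ has a fixed point.*

**Lemma 2.3** ([3]). *Let $\emptyset\ne Z\subset H$ and $\eta>0$. Every $\eta$-inverse strongly monotone mapping $A:Z\to H$ has an $\eta$-inverse strongly monotone extension to $H$ with range in the closed convex hull of $A(Z)$.*

The statement in [3] is for $\eta=1$. The general case follows by applying it to $\eta A$. We also need a standard consequence of Brouwer's theorem.

**Lemma 2.4.** *Let $F_0,\dots,F_{n-1}$ be continuous real functions on the simplex of probability vectors $\mu=(\mu_0,\dots,\mu_{n-1})$. If $\sum_j\mu_jF_j(\mu)\ge0$ for every $\mu$, then some $\mu$ satisfies $F_j(\mu)\ge0$ for all $j$.*

*Proof.* Put $f_j=\max\{-F_j,0\}$ and $f=\sum_jf_j$. The continuous self-mapping $\mu\mapsto\big((\mu_j+f_j(\mu))/(1+f(\mu))\big)_j$ of the simplex has a fixed point $\mu$. At this point $f_j(\mu)=\mu_jf(\mu)$. If $f(\mu)>0$, then $F_j(\mu)<0$ whenever $\mu_j>0$, contrary to the hypothesis. Hence $f(\mu)=0$. ∎

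## 3. AN INERTIAL ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS ON BOUNDED SETS

In this section $C$ has finite diameter $D$. A mapping $T:H\to H$ with bounded range is covered by taking for $C$ any bounded closed convex set containing $T(H)$.

**Algorithm.** Fix $N\ge2$ and steps $\tau_1,\dots,\tau_N\in(0,1]$. Put $\lambda_n=\tau_n+\dots+\tau_N$ and
$$\alpha_n=\frac{\tau_n}{\lambda_n},\qquad \beta_n=(1-\alpha_n)(1-\tau_n),\qquad\gamma_n=(1-\alpha_n)\tau_n,\qquad\theta_n=\frac{1-\alpha_n}{\alpha_n}.$$
Choose $x_0=x_1\in C$. For $n=1,\dots,N-1$, compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\alpha_nx_n+\beta_nw_n+\gamma_nTw_n,\\ x_{n+1}=(1-\alpha_{n+1})x_n+\alpha_{n+1}y_n.\end{cases}\tag{3.1}$$
Since $\theta_N=0$, we also put $w_N=x_N$.

**Lemma 3.1.** *Let $T:C\to C$ satisfy (1.1) with $0\le k\le1$, and let $s\le\tau_n\le1$ for all $n$. Put $g_0=0$ and $g_n=(1-\alpha_n)g_{n-1}+\alpha_nUw_n$.*

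1. *All $x_n$ and $w_n$ lie in $C$, and $w_n=x_{n-1}-\lambda_ng_{n-1}$ for $1\le n\le N$.*
2. *For $z\in C$, the numbers*
$$E_n(z)=\Big(1-\frac s{\lambda_n}\Big)\|g_{n-1}-Uz\|^2+\frac2{\lambda_n}\langle g_{n-1}-Uz,\,w_n-z\rangle$$
*satisfy*
$$E_1(z)\le E_N(z)+R,\qquad\text{where}\quad R=4D^2\sum_{n=1}^{N-1}\frac{\tau_n(\tau_n-s)}{\lambda_n^2}.\tag{3.2}$$

*Proof.* 1. We have $w_1=x_1$ and $w_{n+1}=x_n+(x_{n+1}-x_n)/\alpha_{n+1}=y_n$. The last two lines of (3.1) are convex combinations, so all the points lie in $C$ by induction. Moreover,
$$x_n=(1-\alpha_n)x_{n-1}+\alpha_nw_n,\qquad \lambda_{n+1}=(1-\alpha_n)\lambda_n.$$
The formula for $w_n$ holds at $n=1$. If it holds at some $n<N$, then $x_n-w_n=\lambda_{n+1}g_{n-1}$, and therefore
$$x_n-w_{n+1}=(1-\alpha_n)(x_n-w_n+\tau_nUw_n)=(1-\alpha_n)\lambda_ng_n=\lambda_{n+1}g_n.$$
This proves the formula. Subtracting the last two relations also gives
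$$w_{n+1}-w_n=\lambda_{n+1}(g_{n-1}-g_n).\tag{3.3}$$

2\. Fix $n<N$ and write $h=g_{n-1}-Uz$, $h'=g_n-Uz$ and $u=Uw_n-Uz$. Then $h'=(1-\alpha_n)h+\alpha_nu$. By (3.3) and (2.1),
$$\begin{aligned}\frac2{\lambda_{n+1}}\langle h',w_{n+1}-z\rangle&=\frac2{\lambda_n}\langle h,w_n-z\rangle+\frac{2\alpha_n}{\lambda_{n+1}}\langle u,w_n-z\rangle+2\langle h',h-h'\rangle\\&\ge\frac2{\lambda_n}\langle h,w_n-z\rangle+\frac{s\alpha_n}{\lambda_{n+1}}\|u\|^2+\|h\|^2-\|h'\|^2-\alpha_n^2\|u-h\|^2.\end{aligned}$$
Lemma 2.1(1) gives
$$\frac{\alpha_n}{\lambda_{n+1}}\|u\|^2=\frac{\|h'\|^2}{\lambda_{n+1}}-\frac{\|h\|^2}{\lambda_n}+\frac{\alpha_n}{\lambda_n}\|u-h\|^2.$$
Substituting this identity, we obtain
$$E_{n+1}(z)\ge E_n(z)-\frac{\tau_n(\tau_n-s)}{\lambda_n^2}\|Uw_n-g_{n-1}\|^2.$$
Both $Uw_n$ and $g_{n-1}$ have norm at most $D$. Summing over $n$ proves (3.2). ∎

**Theorem 3.2.** *Let $T:C\to C$ be $k$-strict pseudo-contractive, where $0\le k<1$ and $C$ has diameter $D<\infty$. Let $N\ge2$. Put $\rho=\ell/N$ if $s\sqrt N<1$, and $\rho=0$ otherwise. Then the steps*
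$$\tau_n=s\,\frac{\cosh\big((N-n+\frac12)\rho\big)}{\cosh(\rho/2)}\tag{3.4}$$
*belong to $[s,1]$, and algorithm (3.1) satisfies*
$$\|x_N-Tx_N\|\le5D\,r_N(k).$$

*Proof.* Clearly $\tau_n\ge\tau_N=s$. If $\rho=0$, then $\tau_n=s\le1$. If $\rho>0$, then
$$\tau_n\le s\cosh\ell=\sqrt{s^2+1/N}<\sqrt{2/N}\le1.$$

Apply Lemma 3.1 with $z=x_N=w_N$, and put $b=Ux_N$. Since $\lambda_N=s$, we have $E_N(z)=0$. By Lemma 2.2 there is a fixed point $q\in C$, and (2.1) gives $2\langle b,z-q\rangle\ge s\|b\|^2$. Hence
$$E_1(z)=\Big(1-\frac s{\lambda_1}\Big)\|b\|^2+\frac2{\lambda_1}\langle b,z-x_0\rangle\ge\|b\|^2-\frac{2\|x_0-q\|}{\lambda_1}\|b\|.$$
Together with (3.2), this yields
$$\|b\|\le\frac{2\|x_0-q\|}{\lambda_1}+\sqrt R.\tag{3.5}$$
Since $\|b\|\le D$, we may assume that $\ell<\sqrt N$.

Suppose first that $\rho=0$. Then $R=0$ and $\lambda_1=sN$. As $\operatorname{arsinh}\sigma\ge\frac23\sigma$ on $[0,1]$, we get $\|b\|\le2D/(sN)\le3D\ell/\sqrt N$.

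Suppose now that $\rho>0$. Summing (3.4) gives
$$\lambda_n=s\,\frac{\sinh((N-n+1)\rho)}{\sinh\rho},\qquad\text{so that}\qquad\lambda_1=\frac1{\sqrt N\sinh\rho}.$$
The identity $\cosh^2x-\cosh^2y=\sinh(x+y)\sinh(x-y)$ shows that, for $n<N$,
$$\tau_n(\tau_n-s)\le\tau_n^2-s^2=4\sinh^2(\rho/2)\,\lambda_n\lambda_{n+1}\le\lambda_n^2\sinh^2\rho.$$
Thus $R\le4D^2N\sinh^2\rho$, and (3.5) gives $\|b\|\le4D\sqrt N\sinh\rho$. Finally, $\rho<1$ implies $\sinh\rho\le\frac54\rho$. Therefore $\|b\|\le5D\ell/\sqrt N$. ∎

**Remark 3.1.** For $\tau_n\equiv1-k$, the points $w_n$ are those of the dual Halpern method [18] applied to $kI+(1-k)T$, and (3.5) reduces to (1.4).

The same algorithm also handles the class considered by Chidume and Mutangadura.

**Theorem 3.3.** *Let $T:C\to C$ be pseudo-contractive and $L$-Lipschitz, where $C$ has diameter $D<\infty$. Let $N\ge2$, and suppose that $M=\log((L+1)\sqrt N)\le\sqrt N/2$. Choose the steps so that $\lambda_n=\sqrt N\,e^{-(n-1)M/(N-1)}$ for $1\le n\le N$. Then $\tau_n\in(0,1]$, and algorithm (3.1) satisfies*
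$$\|x_N-Tx_N\|\le\frac{(3+4M)D}{\sqrt N}.$$

*Proof.* We have $\tau_N=\lambda_N=1/(L+1)$. For $n<N$ we have $\alpha_n\le M/(N-1)$, so $\tau_n\le\sqrt NM/(N-1)\le1$. Lemma 3.1 applies with $s=0$, and
$$R\le\frac{4D^2M^2}{N-1}\le\frac{8D^2M^2}N.$$

The mapping $z\mapsto(x_{N-1}+\lambda_NTz)/(1+\lambda_N)$ is a contraction of $C$. Its fixed point satisfies $z=x_{N-1}-\lambda_NUz$. Put $b=Uz$, $h=g_{N-1}-b$ and $v=D/\sqrt N$. By Lemma 3.1(1), $x_N-z=-\lambda_Nh$. Consequently,
$$E_N(z)=-\|h\|^2,\qquad E_1(z)\ge\|b\|^2-2v\|b\|.$$
Inequality (3.2) now gives $(\|b\|-v)^2+\|h\|^2\le R+v^2$. Since $U$ is $(L+1)$-Lipschitz,
$$\|Ux_N\|\le\|b\|+\|h\|\le v+\sqrt{2(R+v^2)}\le3v+\sqrt{2R}\le\frac{(3+4M)D}{\sqrt N}.\qquad∎$$

## 4. A MATCHING LOWER BOUND FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS WITH BOUNDED RANGE

In the classical extension argument for monotone mappings, the value at a new point is an average of earlier values. Averaging lowers the mean squared norm by the variance $V$. We shall restore as much of this loss as we can by adding a vector of length $c$ in a new direction. The next lemma gives an admissible length. Put
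$$\Phi(u)=\int_0^u\cosh\sqrt t\,dt\qquad(u\ge0).$$

**Lemma 4.1.** *Let $X$ be a random vector with finitely many values in a Hilbert space and with $\mathbb EX=0$. Let $X'$ be an independent copy of $X$. Put $V=\mathbb E\|X\|^2$, and let $c\ge0$ solve $c^2+9c=V$. Then*
$$\mathbb E\,\Phi(\|X\|^2+c^2)\le\tfrac12\,\mathbb E\,\Phi(\|X-X'\|^2).$$

*Proof.* We may assume that $c>0$. Put $\varphi(u)=\Phi(u)-u$ and $W=\|X\|^2+c^2$. Since $\mathbb EW-\frac12\mathbb E\|X-X'\|^2=c^2$, we have to show that
$$G:=\tfrac12\mathbb E\varphi(\|X-X'\|^2)-\mathbb E\varphi(W)\ge c^2.$$

The power series of $\varphi'(u)=\cosh\sqrt u-1$ shows that $\varphi'$ is an increasing convex bijection of $[0,\infty)$ with $\varphi'(u)\ge u/2$. Its inverse $\omega$ is increasing and concave, with $\omega(0)=0$. Let $\psi(p)=\int_0^p\omega$. By Young's inequality, $\varphi(u)\ge pu-\psi(p)$ for $u,p\ge0$, with equality when $p=\varphi'(u)$.

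Put $Y=\varphi'(W)$, and define $W'$ and $Y'$ from $X'$ in the same way. We use Young's inequality with $p=Y+Y'$, and its equality case with $p=Y$. By independence and $\mathbb EX=0$,
$$\mathbb E\varphi(\|X-X'\|^2)\ge2\,\mathbb E\big[Y(\|X\|^2+V)\big]-\mathbb E\psi(Y+Y'),\qquad\mathbb E\varphi(W)=\mathbb E[YW]-\mathbb E\psi(Y).$$
Since $V-c^2=9c$, it follows that
$$G\ge9c\,\mathbb EY-\tfrac12\mathbb E\Delta,\qquad\text{where}\quad\Delta=\psi(Y+Y')-\psi(Y)-\psi(Y').\tag{4.1}$$

We estimate $\Delta$ in two ways. First, $\omega$ is subadditive, so
$$\Delta=\int_0^{Y'}\big(\omega(Y+p)-\omega(p)\big)\,dp\le Y'\omega(Y)=Y'W.\tag{4.2}$$
Second, for $u>0$ we have
$$\frac{\varphi'(u)}{\varphi''(u)}=2\sqrt u\tanh\frac{\sqrt u}2\le2\sqrt u,$$
and integration gives $\varphi(u)\le2\sqrt u\,\varphi'(u)$. If $Y'\le Y$, the monotonicity and concavity of $\omega$ yield
$$\begin{aligned}\Delta&\le Y'\omega(Y+Y')-\psi(Y')=Y'\big(\omega(Y+Y')-\omega(Y')\big)+\varphi(W')\\&\le\frac{YY'}{\varphi''(W')}+\varphi(W')\le4Y\sqrt{W'}.\end{aligned}$$
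By symmetry, in all cases
$$\Delta\le4\big(Y\sqrt{W'}+Y'\sqrt W\big).\tag{4.3}$$

Let $m=\mathbb EW=c(2c+9)$. From (4.1)–(4.3), independence and $\mathbb E\sqrt W\le\sqrt m$, we get
$$G\ge\big(9c-\min\{m/2,\,4\sqrt m\}\big)\,\mathbb EY,\qquad\mathbb EY\ge m/2.$$
If $c\le4$, then $9c-m/2=c(9-2c)/2>0$, and hence $G\ge c^2(81-4c^2)/4\ge c^2$. If $c\ge4$, then $m\le17c^2/4$, so $9c-4\sqrt m\ge(9-2\sqrt{17})c\ge1$. Hence $G\ge m/2\ge c^2$ in this case too. ∎

**Theorem 4.2.** *Let $0\le k<1$, $N\ge1$ and $\dim H\ge2N$. For every $N$-point method there is a $k$-strict pseudo-contractive mapping $T:H\to H$ with $T(H)\subset B$ such that the points chosen by the method satisfy*
$$\|z_n-Tz_n\|\ge\frac{r_N(k)}{160}\qquad(n=1,\dots,N).$$

*Proof.* Conjugation by a dilation preserves both (1.1) and the class of $N$-point methods. It therefore suffices to find $T$ with $T(H)\subset3B$ and with residuals at least $3r_N(k)/160$.

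**Step 1: parameters.** Put $(t,K)=(1,\ell/3)$ if $\ell\ge2$, and $(t,K)=(\ell/3,2/3)$ if $\ell<2$. Then $0<t\le1$ and
$$2t\cosh(\sqrt2K)\le\sinh\ell,\qquad t\min\{1,K/\sqrt N\}\ge\tfrac29r_N(k).\tag{4.4}$$
The second inequality is immediate. For the first, use $2\cosh(\ell/2)\le\sinh\ell$ when $\ell\ge2$, and $\cosh(2\sqrt2/3)<3/2$ when $\ell<2$.

Define $\Psi(u)=stK^{-2}\Phi(K^2u)$. Since $s\sinh\ell=1/\sqrt N$, we have
$$\Psi(u)\ge stu\quad(u\ge0),\qquad\Psi'(u)\le\frac1{2\sqrt N}\quad(0\le u\le2).\tag{4.5}$$

**Step 2: the induction hypothesis.** We work in $H\oplus\mathbb Re_0$, where $e_0$ is an auxiliary unit vector orthogonal to $H$, and put $a_0=e_0$. When the method chooses $z_n$, we select a unit vector $e_n\in H$ orthogonal to $z_1,\dots,z_n$ and to $e_1,\dots,e_{n-1}$. This is possible because $\dim H\ge2N$. We then select $a_n\in\operatorname{span}\{e_1,\dots,e_n\}$ and report the value
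$$P_{2B}z_n-ta_n\tag{4.6}$$
as $Tz_n$.

At stage $n$, write
$$f=e_1+\dots+e_n,\qquad z_0=-f/\sqrt N.$$
We maintain the following inequalities for $0\le i,j\le n$:
$$\|a_j\|^2\le1\le\|a_j\|^2+\frac9K\langle a_j,f\rangle,\tag{4.7}$$
$$\langle a_i-a_j,z_i-z_j\rangle\ge\Psi(\|a_i-a_j\|^2).\tag{4.8}$$
They hold at stage $0$. In passing from stage $n-1$ to stage $n$, the vectors $f$ and $z_0$ change by multiples of $e_n$, which is orthogonal to $a_0,\dots,a_{n-1}$. The inequalities with indices less than $n$ therefore remain valid.

**Step 3: the choice of $a_n$.** For a probability vector $\mu=(\mu_0,\dots,\mu_{n-1})$, put
$$\bar a=\sum_j\mu_ja_j,\qquad V=\sum_j\mu_j\|a_j-\bar a\|^2.$$
Let $c\ge0$ solve $c^2+9c/K=V$, and define
$$d=\sqrt{c^2+\mu_0^2},\qquad a(\mu)=\bar a-\mu_0e_0+de_n.$$
The vector $a(\mu)$ lies in $\operatorname{span}\{e_1,\dots,e_n\}$ and depends continuously on $\mu$. Moreover,
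$$\|a(\mu)\|^2=\|\bar a\|^2+c^2=\sum_j\mu_j\|a_j\|^2-\frac{9c}K,\qquad\langle a(\mu),f\rangle=\sum_j\mu_j\langle a_j,f\rangle+d.$$
Since $d\ge c$, every $a(\mu)$ satisfies (4.7).

To obtain (4.8), consider the continuous functions
$$F_j(\mu)=\langle a(\mu)-a_j,z_n-z_j\rangle-\Psi(\|a(\mu)-a_j\|^2)\qquad(0\le j<n).$$
The vector $e_0$ is orthogonal to all the $z_j$. The vector $e_n$ is orthogonal to $z_1,\dots,z_n$, while $\langle e_n,z_0\rangle=-1/\sqrt N$. Using these facts, then (4.8) and $d\ge\mu_0$, we find
$$\begin{aligned}\sum_j\mu_j\langle a(\mu)-a_j,z_n-z_j\rangle&=\frac12\sum_{i,j}\mu_i\mu_j\langle a_i-a_j,z_i-z_j\rangle+\frac{d\mu_0}{\sqrt N}\\&\ge\frac12\sum_{i,j}\mu_i\mu_j\Psi(\|a_i-a_j\|^2)+\frac{\mu_0^2}{\sqrt N}.\end{aligned}\tag{4.9}$$
On the other hand, orthogonality gives
$$\begin{aligned}\|a(\mu)-a_j\|^2&=\|\bar a-a_j\|^2+c^2\qquad(1\le j<n),\\ \|a(\mu)-a_0\|^2&=\|\bar a-a_0\|^2+c^2+2\mu_0.\end{aligned}$$
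The last quantity equals $\|a(\mu)\|^2+1$, so it is at most $2$. We apply the derivative bound in (4.5) to the term $j=0$. We then apply Lemma 4.1, with $Kc$ in place of $c$, to the random vector that equals $K(a_j-\bar a)$ with probability $\mu_j$. This gives
$$\begin{aligned}\sum_j\mu_j\Psi(\|a(\mu)-a_j\|^2)&\le\sum_j\mu_j\Psi(\|\bar a-a_j\|^2+c^2)+\frac{\mu_0^2}{\sqrt N}\\&\le\frac12\sum_{i,j}\mu_i\mu_j\Psi(\|a_i-a_j\|^2)+\frac{\mu_0^2}{\sqrt N}.\end{aligned}\tag{4.10}$$
By (4.9) and (4.10), $\sum_j\mu_jF_j(\mu)\ge0$ for every $\mu$. Lemma 2.4 provides a $\mu$ for which all $F_j(\mu)$ are nonnegative. Taking $a_n=a(\mu)$ completes the induction.

**Step 4: construction of $T$.** After stage $N$ we have $\|f\|=\sqrt N$ and $\|z_0\|=1$. Set
$$Az_0=0,\qquad Az_n=ta_n\quad(1\le n\le N).$$
For every $j$, the vector $Az_j$ is the orthogonal projection of $ta_j$ onto $H$. Hence (4.8) and (4.5) give
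$$\langle Az_i-Az_j,z_i-z_j\rangle\ge st^2\|a_i-a_j\|^2\ge s\|Az_i-Az_j\|^2.$$
In particular, repeated points receive the same value. By Lemma 2.3, $A$ extends to an $s$-inverse strongly monotone mapping $A:H\to B$.

Put $T=P_{2B}-A$. Then $T(H)\subset3B$ and $U=A+Q$, where $Q=I-P_{2B}$. For $x,y\in H$,
$$\langle Ux-Uy,x-y\rangle\ge s\|Ax-Ay\|^2+\|Qx-Qy\|^2\ge\frac s2\|Ux-Uy\|^2.$$
Thus $T$ is $k$-strict pseudo-contractive. It agrees with the reported values (4.6), so the method applied to $T$ chooses exactly $z_1,\dots,z_N$.

**Step 5: the residuals.** By (4.7), $1\le(1+9\sqrt N/K)\|a_n\|$. With (4.4), this yields
$$\|Az_n\|\ge\frac t{10}\min\Big\{1,\frac K{\sqrt N}\Big\}\ge\frac{r_N(k)}{45}\qquad(1\le n\le N).$$
If $\|z\|\le2$, then $Uz=Az$. If $\|z\|>2$, then $Uz=Az+\nu z/\|z\|$ with $\nu=\|z\|-2>0$. Monotonicity and $Az_0=0$ give $\langle Az,z\rangle\ge\langle Az,z_0\rangle\ge-\|Az\|$, and therefore
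$$\|Uz\|^2\ge\|Az\|^2-\nu\|Az\|+\nu^2\ge\tfrac34\|Az\|^2.$$
In both cases $\|Uz_n\|\ge\frac{\sqrt3}{90}r_N(k)\ge\frac3{160}r_N(k)$, as required. ∎

We can now answer the Question. Let $\mathcal N(\varepsilon,k)$ be the least $N$ for which some $N$-point method guarantees $\|z_N-Tz_N\|\le\varepsilon$ for every $k$-strict pseudo-contraction $T:H\to H$ with $T(H)\subset B$.

**Corollary 4.3.** *There are absolute constants $c_1,c_2>0$ such that, if $H$ is infinite-dimensional, $0\le k<1$ and $0<\varepsilon<1/160$, then*
$$c_1\frac{\Lambda(1+\Lambda)}{\varepsilon^2}\le\mathcal N(\varepsilon,k)\le c_2\frac{\Lambda(1+\Lambda)}{\varepsilon^2},\qquad\text{where}\quad\Lambda=\log\Big(1+\frac\varepsilon{1-k}\Big).$$
*The same bounds hold for self-mappings of $B$ and methods whose points lie in $B$.*

*Proof.* For $u>0$, let $y(u)>0$ solve $y\sinh y=u$. For $0<\delta<1$, definition (1.5) shows that
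$$r_N(k)\le\delta\iff N\ge N^*(\delta):=\delta^{-2}y(\delta/s)^2.$$
By Theorem 4.2, and by Theorem 3.2 with $C=B$,
$$N^*(160\varepsilon)\le\mathcal N(\varepsilon,k)\le N^*(\varepsilon/10)+2.$$

Put $\chi(u)=\log(1+u)\,(1+\log(1+u))$. We have $y(u)^2\sim u$ as $u\to0$ and $y(u)\sim\log u$ as $u\to\infty$. By continuity, $y^2/\chi$ lies between two positive constants. Multiplying $u$ by a fixed constant changes $\chi(u)$ by a bounded factor. Finally, $\varepsilon^{-2}\Lambda\ge1$, so the additive constant can be absorbed.

For the last assertion, restrict the mapping of Theorem 4.2 to $B$, and recall that the points of algorithm (3.1) stay in $B$. ∎

Thus the count is of order $\frac1{(1-k)\varepsilon}$ when $\varepsilon\le1-k$, as in (1.4). When $\varepsilon\ge1-k$, it is of order $\varepsilon^{-2}\log^2\big(1+\frac\varepsilon{1-k}\big)$.

**Corollary 4.4.** *Let $L\ge N\ge2$, $\dim H\ge2N$ and $M=\log((L+1)\sqrt N)\le\sqrt N/2$. For $L$-Lipschitz pseudo-contractive self-mappings of $B$, the best residual that an $N$-point method with points in $B$ can guarantee lies between $M/(480\sqrt N)$ and $14M/\sqrt N$.*

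*Proof.* The upper bound follows from Theorem 3.3, since $D=2$ and $M\ge1$. For the lower bound, take $k=(L-1)/(L+1)$. The mapping of Theorem 4.2 is then $L$-Lipschitz by Lemma 2.2. Also $\ell\ge\log\big((L+1)/\sqrt N\big)\ge M/3$, so $r_N(k)\ge M/(3\sqrt N)$. ∎

## 5. EXAMPLES AND NUMERICAL COMPARISON

The first example shows that no choice of steps gives Mann's algorithm the rate of Theorem 3.2, even in the plane.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$ and let $C=B$. The mapping of Chidume and Mutangadura [6] is $T_0=I-U_0$, where
$$U_0x=-ix+2(x-P_{B/2}x).$$
It maps $B$ into $B$, and $U_0$ is monotone and $3$-Lipschitz. For $0<\delta\le\frac12$, put $T=(1-\delta)T_0$. Then $U=\delta I+(1-\delta)U_0$ is $\delta$-strongly monotone and $3$-Lipschitz. By (2.1), $T$ is $k$-strict pseudo-contractive with $k=1-2\delta/9$.

We have $Ux=(p-i(1-\delta))x$, where $p=\delta$ if $|x|\le\frac12$ and $p\in[\delta,1]$ otherwise. Minimizing over real $\tau$ gives
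$$|x-\tau Ux|\ge\frac{|x|}{\sqrt{1+4p^2}}.$$
By induction, every sequence (1.2) with $|x_0|=1$ and $\tau_n\in[0,1]$ satisfies $|x_n|\ge e^{-2\delta^2n}/(2\sqrt5)$. Hence
$$|x_n-Tx_n|\ge\tfrac19e^{-2\delta^2n}.$$
Reaching the residual $1/10$ therefore takes at least $1/(20\delta^2)$ iterations, even with an exact line search. This number is of order $(1-k)^{-2}$.

**Example 5.2.** Let $H=\mathbb R$, and let $T$ be $k$-strict pseudo-contractive with range in $[-1,1]$. Then $U$ is nondecreasing and $2/(1-k)$-Lipschitz, and it has a zero in $[-1,1]$. Bisection is an $N$-point method with residual at most $2^{2-N}/(1-k)$. A single logarithm therefore suffices on the line, so some hypothesis on the dimension is needed in Theorem 4.2.

Table 1 lists values of $N$ that guarantee the residual $D/10$ on a set of diameter $D$. They are computed from the two bounds and are not observed iteration counts.

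**Table 1.** Comparison of (1.4) with Theorem 3.2.

| $1-k$ | Bound (1.4) with $\lVert x_0-q\rVert\le D$ | Theorem 3.2 |
|---|---|---|
| $10^{-6}$ | $2\times10^{7}$ | $1.8\times10^{5}$ |
| $10^{-9}$ | $2\times10^{10}$ | $5.5\times10^{5}$ |
| $10^{-12}$ | $2\times10^{13}$ | $1.2\times10^{6}$ |

## 6. CONCLUSIONS

For $k$-strict pseudo-contractive mappings with range in the unit ball of a Hilbert space of dimension at least $2N$, the best residual that a deterministic $N$-point method can guarantee lies between $r_N(k)/160$ and $10\,r_N(k)$ for every $N\ge2$. The inertial algorithm (3.1), with $k$ and $N$ given in advance, attains this order without projections. In infinite dimensions and at a fixed small accuracy, bounded range thus lowers the cost from order $\frac1{1-k}$ to order $\log^2\frac1{1-k}$, and the exponent $2$ cannot be reduced.

We have not optimized the constants. The lower bound does not cover randomized methods, or the subclass in which $I-T$ is a gradient.

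## REFERENCES

[1] Allen-Zhu, Z. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Adv. Neural Inf. Process. Syst.* **31** (2018).

[2] Baiya, S.; Ungchittrakool, K. Modified inertial Mann's algorithm and inertial hybrid algorithm for $k$-strict pseudo-contractive mappings. *Carpathian J. Math.* **39** (2023), no. 1, 27-43.

[3] Bauschke, H. H. Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings. *Proc. Amer. Math. Soc.* **135** (2007), no. 1, 135-139.

[4] Browder, F. E.; Petryshyn, W. V. Construction of fixed points of nonlinear mappings in Hilbert space. *J. Math. Anal. Appl.* **20** (1967), no. 2, 197-228.

[5] Chen, L.; Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* **25** (2024); arXiv:2208.05925.

[6] Chidume, C. E.; Mutangadura, S. A. An example on the Mann iteration method for Lipschitz pseudocontractions. *Proc. Amer. Math. Soc.* **129** (2001), no. 8, 2359-2363.

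[7] Debrunner, H.; Flor, P. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15** (1964), 445-447.

[8] Dong, Q. L.; Yuan, H. B.; Cho, Y. J.; Rassias, Th. M. Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings. *Optim. Lett.* **12** (2018), 87-102.

[9] Foster, D. J.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *Conference on Learning Theory*, 2019; arXiv:1902.04686.

[10] Ivan, D.; Leuştean, L. A rate of asymptotic regularity for the Mann iteration of $\kappa$-strict pseudo-contractions. arXiv:1411.3389 (2014).

[11] Lee, J. Dual-anchoring accelerates stochastic fixed-point iteration. arXiv:2611.41468 (2026).

[12] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405-418.

[13] Mann, W. R. Mean value methods in iteration. *Proc. Amer. Math. Soc.* **4** (1953), no. 3, 506-510.

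[14] Marino, G.; Xu, H. K. Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. *J. Math. Anal. Appl.* **329** (2007), no. 1, 336-346.

[15] Minty, G. J. On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.* **76** (1970), 334-339.

[16] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[17] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *International Conference on Machine Learning*, 2022.

[18] Yoon, T.; Kim, J.; Suh, J. J.; Ryu, E. K. Optimal acceleration for minimax and fixed-point problems is not unique. *International Conference on Machine Learning*, 2024; arXiv:2404.13228.

[19] Yoon, T.; Loizou, N. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033 (2026).
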